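# Exact convergence rates for recursive estimators with Markovian jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Hjalmarsson proved almost sure convergence of a recursive estimator that searches finitely many disjoint domains and jumps according to a Markov chain whenever it leaves the current one. This paper determines the rate, under sub-Gaussian noise and explicit continuity, growth and stability conditions. Convergence from every initial domain holds if and only if the correct domain is accessible for the chain. If the gains decrease fast enough and the mean paths do not graze the boundaries, the error probability has an exact exponent $\kappa$, given by a spectral radius equation. Take gains $a/n$, a start in a wrong domain and positive jump probabilities. Under Lipschitz, transversality and local rate conditions, the $p$th error moment is then of exact order $n^{-a\kappa}$ for $p\ge 2a\kappa$, so the mean square error can decay at an arbitrarily slow polynomial rate. Under the same Lipschitz and local rate conditions, cyclic permutations are the only jump matrices that give the rate $n^{-p/2}$ for all moments wherever the true value lies.

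*Keywords:* Recursive estimation; Stochastic approximation; Markovian jumps; Error exponent; Renewal theory

## 1. Introduction

Recursive stochastic algorithms go back to Robbins and Monro [1] and are commonly analyzed through an associated ordinary differential equation (ODE) [2,3]. When the algorithm is defined only on part of the parameter space, the estimate must be reset on leaving that part. For a single domain and gains $1/n$, Gerencsér [4,5] showed, under mixing and stability conditions, that resetting preserves the rate $n^{-1/2}$ in every $L^p$. Huang and Hjalmarsson [6] treated a union of disjoint domains. They select the domain after each reset by a Markov chain with positive transition probabilities, and their Theorem 3.1 asserts almost sure convergence. It gives no rate.

Related work proves that restarted schemes reset only finitely often [7–9] and allows slowly decreasing gains [10,11]. Other papers bound the probability of leaving a neighborhood of an attractor [12,13] or prove concentration estimates [14,15]. In particular, [15] obtains a sharp worst-case polynomial exponent for projection onto a convex set under finite second moments. These estimates measure the effect of the observation noise. They do not account for the time spent in wrong domains, and we know of no earlier rate for the algorithm of [6].

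This paper shows that the lost time can dominate the error. With gains $a/n$, each visit to a wrong domain multiplies the number of observations used by a nearly fixed factor. The number of visits has a geometric tail, so a power law results even under Gaussian noise. We strengthen the theorem of [6] in three ways.

- Theorem 3.1 gives a necessary and sufficient condition on the jump matrix for convergence, together with upper and lower bounds on the error probability. The exponents match for sufficiently small gains and non-grazing mean paths.
- Theorem 4.1 treats gains $a/n$ under stronger regularity. It finds the exact order of the error probability and of the higher moments. In the nonlattice case it also finds the limiting shape of the error distribution.
- Corollary 5.1 determines the jump matrices for which the single-domain moment rate survives. The uniform matrix suggested in [6] is not among them.

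Several ingredients are borrowed. Power laws from geometrically stopped growth are well known [16], and Beare and Toda [17] characterize their exponents for Markov multiplicative processes by a spectral radius equation of the form used here. Exponential tilting and Markov renewal theory are classical [18]. Our gain condition for almost sure convergence is of the type in [10], and our noise decomposition combines ideas from [3] and [19]. The contribution is to derive exact rates for the actual recursion, whose state-dependent noise perturbs every visit and can eject the estimate from the correct domain.

## 2. Recursive algorithms with Markovian jumps

Let $D_1,\dots,D_M$, $M\ge2$, be disjoint compact subsets of a Euclidean space, with union $D$, and let $\xi_m\in\operatorname{int}D_m$. Starting from $x_0=\xi_{j_0}$ and a deterministic $\Phi_0$, put

$$\Phi_{n+1}=A(x_n)\Phi_n+B(x_n)\eta_n,\qquad x_{n+1-}=x_n+\gamma_{n+1}H(x_n,\Phi_{n+1}).\tag{1}$$

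If $x_n\in D_j$ and $x_{n+1-}\in D_j$, then $x_{n+1}=x_{n+1-}$. Otherwise a *jump* occurs at time $n+1$, and $x_{n+1}=\xi_m$ with probability $p_{jm}$. The stochastic matrix $P=(p_{jm})$ may have zero entries.

We realize the jumps by a Markov chain $J=(J_k)_{k\ge0}$ with matrix $P$ and $J_0=j_0$, independent of $(\eta_n)$. The $k$th jump goes to $\xi_{J_k}$. Write $N(n)$ for the number of jumps up to time $n$, and $t_n=\gamma_1+\dots+\gamma_n$.

**(A1)** The $\eta_n$ are independent, and $\sup_n\mathbb E e^{\bar\varepsilon|\eta_n|^2}<\infty$ for some $\bar\varepsilon>0$. The matrices $A,B$ are continuous on $D$. For some $r\in(0,1)$, $\|A(z_k)\cdots A(z_1)\|\le Kr^k$ for all $k$ and all $z_1,\dots,z_k\in D$.

**(A2)** $H$ is Borel, and $|H(x,\phi)|\le K(1+|\phi|^q)$ for some $q\ge2$. The functions
$$G_n(x,\phi)=\mathbb E H(x,A(x)\phi+B(x)\eta_n)$$
are equicontinuous on compact sets. If $\bar\Phi_n(x)$ is the state obtained by freezing the parameter at $x$, then $h(x)=\lim_n\mathbb E H(x,\bar\Phi_n(x))$ exists and is Lipschitz on $D$.

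Put $\vartheta=2/q$.

**(A3)** $\gamma_n\ge0$, $t_n\to\infty$ and $\gamma_n^{\vartheta}\log t_n\to0$.

The noise and stability conditions are those of [6]. The statement in [6] does not list continuity or growth conditions, so we have made explicit the ones we use. Equicontinuity holds for every continuous $H$ of polynomial growth. It also holds for discontinuous examples such as $\operatorname{sign}(\phi-x)$ with Gaussian observations. The gain condition $\sum n\gamma_n^\alpha<\infty$ of [6], together with $t_n\to\infty$, implies (A3), since it gives $\gamma_n=O(n^{-1/\alpha})$.

Throughout, $C$ and $c$ are positive constants that do not depend on $n$ or on the block index $i$ introduced below.

## 3. Convergence analysis: the exact exponent

Fix a bounded Lipschitz extension of $h$ to the whole space. Let $y(v;z)$ solve $\dot y=h(y)$ with $y(0)=z$, and put $y_m(v)=y(v;\xi_m)$.

**(A4)** The point $x_*\in\operatorname{int}D_M$ is an asymptotically stable equilibrium. Every solution that stays in $D$ for all $v\ge0$ converges to $x_*$. Moreover, $y_M(v)\in\operatorname{int}D_M$ for all $v\ge0$.

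The attractor assumptions of [6] imply (A4). For $m<M$ define
$$T_m=\inf\{v\ge 0:y_m(v)\notin D_m\},\qquad T_m^-=\inf\{v\ge 0:y_m(v)\notin\operatorname{int}D_m\}.$$
Then $0<T_m^-\le T_m<\infty$. Put $T_M=\infty$ and
$$Q(s)=\big(e^{sT_j}p_{jm}\big)_{j,m<M}.$$

Suppose that $M$ is accessible from every state of the chain. Then the spectral radius satisfies $\rho(Q(0))<1$. Also, for $s'\ge0$,
$$e^{s'\min_{j<M}T_j}\rho(Q(s))\le\rho(Q(s+s'))\le e^{s'\max_{j<M}T_j}\rho(Q(s)).$$
Hence, if the graph of $P$ has a cycle avoiding $M$ (loops count as cycles), there is a unique $\kappa>0$ with

$$\rho(Q(\kappa))=1.\tag{2}$$

If there is no such cycle, put $\kappa=\infty$. Define $\kappa^-\ge\kappa$ in the same way from the $T_m^-$. For the uniform matrix $p_{jm}=1/M$, equation (2) reads $\sum_{m<M}e^{\kappa T_m}=M$.

Let $\mathcal B(\varepsilon)$ be the closed ball of radius $\varepsilon$ about $x_*$. We always take $\varepsilon$ so small that $\mathcal B(\varepsilon)\subset\operatorname{int}D_M$. The *settling time* is
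$$\tau=\tau_\varepsilon=\min\{n:\text{ no jump occurs after } n,\text{ and }x_k\in\mathcal B(\varepsilon)\text{ for all }k\ge n\}.$$
Finally, put $g_i=\sup\{\gamma_k:t_k\ge i-1\}$.

**Theorem 3.1.** *Assume (A1)–(A4).*

*(i) The estimator converges to $x_*$ a.s. for every $j_0$ if and only if $M$ is accessible from every state. In that case only finitely many jumps occur a.s.*

*Assume this accessibility in what follows.*

*(ii) For every $0<s<\kappa$,*
$$\mathbb P\{\tau>n\}\le C\sum_{i\ge0}\exp\big(-s(t_n-i)^+-c\,g_i^{-\vartheta}\big).\tag{3}$$
*If $\kappa=\infty$, then $\mathbb P\{\tau>n\}\le C\sum_{i\ge t_n-C}\exp(-c\,g_i^{-\vartheta})$.*

*(iii) If $\kappa<\infty$, then $\max_{j_0}\mathbb P\{x_n\notin D_M\}\ge\exp(-(\kappa^-+o(1))t_n)$. If, in addition, $T_m^-=T_m$ for all $m<M$ and $\gamma_n^\vartheta t_n\to0$, then*
$$\lim_{n\to\infty}\frac1{t_n}\log\max_{j_0}\mathbb P\{x_n\notin D_M\}=\lim_{n\to\infty}\frac1{t_n}\log\max_{j_0}\mathbb P\{\tau>n\}=-\kappa.\tag{4}$$
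*When $Q(0)$ is irreducible, these conclusions hold for each $j_0\ne M$ without the maximum.*

Under the stated regularity, part (i) contains the theorem of [6]. For $q=2$, the gain condition for (4) covers $\gamma_n=an^{-b}$ with $1/2<b\le1$. Example 5.2 shows that (4) can fail for $b<1/2$.

**Proof.** There are five steps. Step 1 compares the recursion with the ODE, and Step 2 describes its paths when the noise is small. Step 3 estimates the time that the chain spends in wrong domains. Steps 4 and 5 prove the upper and lower bounds.

*Step 1: Tracking.* Put $n_i=\min\{n:t_n\ge i\}$ and call $\{n_i,\dots,n_{i+1}-1\}$ block $i$. Fix $i_0\ge1$ with $g_{i_0}\le1/2$. For $i\ge i_0$, the gains used in block $i$ sum to at most 2. Define
$$\Delta_i=g_i+\max_{n_i\le n\le n'\le n_{i+1}}\Big|\sum_{k=n}^{n'-1}\gamma_{k+1}\big(H(x_k,\Phi_{k+1})-h(x_k)\big)\Big|.$$
Lemma A.1 in the Appendix gives, for every $\delta>0$,

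$$\mathbb P\{\Delta_i>\delta\mid J\}\le C\exp(-c\,g_i^{-\vartheta}),\qquad i\ge i_0,\tag{5}$$

with deterministic constants. By (A3), $g_i^\vartheta\log i\to0$, so the right side is summable.

Suppose that $n_{i_0}\le n<n'$, that $t_{n'}-t_n\le L$, and that no jump occurs strictly between $n$ and $n'$. On this interval, (1) is the Euler scheme for the ODE with an accumulated perturbation of at most $(L+2)\max\Delta_i$. The maximum is over the blocks meeting $[n,n')$. The discretization error is at most $C_L\max g_i$. Gronwall's inequality therefore gives

$$|x_{n'-}-y(t_{n'}-t_n;x_n)|\le C_L\max\Delta_i.\tag{6}$$

*Step 2: Paths with small noise.* Fix $\zeta\in(0,1)$. We claim that there are $L,\delta>0$ with the following property. If $i\ge i_0$ and $\Delta_{i'}\le\delta$ for all $i'\ge i$, then:

- **(a)** Either a jump occurs at a time $\sigma>n_i$ with $t_\sigma\le i+L$, or no jump occurs after $n_i$ and $t_\tau\le i+L$.
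- **(b)** A jump to $\xi_M$ at a time $\sigma\ge n_i$ is the last jump, and $t_\tau\le t_\sigma+L$.
- **(c)** A jump to $\xi_m$, $m<M$, at a time $\sigma\ge n_i$ is followed by a next jump at a time $\sigma'$ with $(1-\zeta)T_m^-\le t_{\sigma'}-t_\sigma\le(1+\zeta)T_m$.

By asymptotic stability, choose $\varepsilon_1<\varepsilon/2$ and $L_1\ge1$ such that solutions starting in $\mathcal B(\varepsilon_1)$ stay in $\mathcal B(\varepsilon/2)$ and lie in $\mathcal B(\varepsilon_1/2)$ from time $L_1$ on. Let $x_n\in\mathcal B(\varepsilon_1)$ with $n\ge n_i$. For small $\delta$, induction with (6) shows that the iterates stay in $\mathcal B(\varepsilon)$ without jumping until the first $n'$ with $t_{n'}\ge t_n+L_1$. It also shows that $x_{n'}\in\mathcal B(\varepsilon_1)$. Repeating the argument gives

$$x_n\in\mathcal B(\varepsilon_1),\ n\ge n_i\quad\Longrightarrow\quad\tau\le n.\tag{7}$$

By (A4), every solution starting in $D$ enters the open set $O=D^c\cup\operatorname{int}\mathcal B(\varepsilon_1)$. By compactness there are $L_2,\varepsilon_2>0$ such that, for each $z\in D$, the $\varepsilon_2$-ball about $y(v;z)$ lies in $O$ for some $v\le L_2$. Apply (6) with $z=x_{n_i}$. Unless a jump intervenes, the estimator enters $O\cap D\subset\mathcal B(\varepsilon_1)$ within ODE time $L_2+1$. With (7), this proves (a).

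The path $y_M$ reaches $\operatorname{int}\mathcal B(\varepsilon_1)$ along a compact arc in $\operatorname{int}D_M$. Thus (6) and (7) give (b).

For $m<M$, the arc $y_m([0,(1-\zeta)T_m^-])$ is a compact subset of $\operatorname{int}D_m$. Also, $y_m(v)\notin D_m$ for some $v<(1+\zeta)T_m$. Thus (6) gives (c).

*Step 3: The chain.* Assume accessibility, and put
$$\nu=\min\{k:J_k=M\},\qquad S_k=\sum_{l<k}T_{J_l},\qquad S=S_\nu.$$
Let $\mathbb P_j$ refer to the chain started at $j$. For $j<M$, we have $\mathbb E_je^{sS}=\sum_{k\ge0}(Q(s)^k\mathbf b)_j$, where $\mathbf b_m=e^{sT_m}p_{mM}$. This is finite for $s<\kappa$. Hence

$$\max_j\mathbb P_j\{S\ge t\}\le Ce^{-st^+}\qquad(0<s<\kappa).\tag{8}$$

If $\kappa=\infty$, no wrong state is visited twice before $\nu$, so $S$ is bounded.

Let $\kappa<\infty$. Some irreducible diagonal block of $Q(\kappa)$, with index set $\mathcal C$, has spectral radius 1. Let $w>0$ be its right Perron vector. Then

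$$\hat p_{jm}=e^{\kappa T_j}p_{jm}w_m/w_j\tag{9}$$

is a stochastic matrix on $\mathcal C$. For $t\ge0$, let $k(t)$ be the bounded stopping time defined by $S_{k(t)}\le t<S_{k(t)+1}$. Multiplying (9) along paths gives, for $j\in\mathcal C$,

$$\mathbb P_j\{J_0,\dots,J_{k(t)}\in\mathcal C\}=\hat{\mathbb E}_j\big[e^{-\kappa S_{k(t)}}w_j/w_{J_{k(t)}}\big]\asymp e^{-\kappa t}.\tag{10}$$

The event on the left implies $S>t$. If $Q(0)$ is irreducible, it equals $\{S>t\}$. In that case (8) also holds with $s=\kappa$.

*Step 4: The upper bound.* Given $s<\kappa$, choose $\zeta$ with $(1+\zeta)s<\kappa$, and take $L,\delta$ from Step 2. Let $I$ be the least $i\ge i_0$ such that $\Delta_{i'}\le\delta$ for all $i'\ge i$. By (5) and the Borel–Cantelli lemma, $I<\infty$ a.s.

Let $S^{(k)}$ be the variable $S$ computed from the shifted chain $(J_{k+l})_{l\ge0}$. On $\{I=i\}$, Step 2 gives

$$t_\tau\le i+2L+(1+\zeta)S^{(N(n_i)+1)}.\tag{11}$$

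For $i>i_0$, the event $\{I=i\}$ implies $\Delta_{i-1}>\delta$. The event $\{\Delta_{i-1}>\delta,\ N(n_i)=k\}$ is determined by the noise sequence and $J_0,\dots,J_k$. Applying the Markov property and summing over $k$, we obtain

$$\mathbb P\{I=i,\ \tau>n\}\le\mathbb P\{\Delta_{i-1}>\delta\}\,\max_j\mathbb P_j\{(1+\zeta)S\ge t_n-i-2L\}.\tag{12}$$

For $i=i_0$, the same bound holds with the first factor replaced by 1. Summing over $i$ and using (5) and (8) proves (3). If $\kappa=\infty$, only the indices $i\ge t_n-C$ contribute. This proves (ii).

The right side of (3) tends to zero by dominated convergence. Hence $\tau_\varepsilon<\infty$ a.s. for every small $\varepsilon$, which proves sufficiency in (i). If $M$ is not accessible from $j_0$, the estimator never enters $D_M$. This proves necessity.

*Step 5: The lower bound.* Fix $\zeta\in(0,1)$ and define $I$ as above. By (5), there is a deterministic $i$ with $\mathbb P\{I\le i\mid J\}\ge1/2$. Let $S^-$ be defined like $S$ from the $T_m^-$.

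If $x_n\in D_M$, then the visits numbered $0,\dots,\nu-1$ are complete by time $n$. Those numbered above $n_i$ start after time $n_i$. On $\{I\le i\}$, property (c) therefore gives $t_n\ge(1-\zeta)(S^--C)$. It follows that

$$\mathbb P\{x_n\notin D_M\}\ge\tfrac12\,\mathbb P_{j_0}\{S^->t_n/(1-\zeta)+C\}.\tag{13}$$

Apply (10) to the $T_m^-$, with $j_0\in\mathcal C$. Since $\zeta$ is arbitrary, this proves the lower bound in (iii).

Finally, if $\gamma_n^\vartheta t_n\to0$, then $c\,g_i^{-\vartheta}\ge2si$ for large $i$. Thus (3) yields

$$\mathbb P\{\tau>n\}\le Ce^{-st_n}\qquad(0<s<\kappa).\tag{14}$$

Since $\{x_n\notin D_M\}\subset\{\tau>n\}$, (4) follows. ∎

## 4. Sharp rates for the gains $a/n$

Now let $\gamma_n=a/n$ with $a>0$. Then (A3) holds, and $t_n-a\log n$ converges. We use two further conditions.

**(A5)** The $\eta_n$ are identically distributed, and $A,B$ are Lipschitz on $D$. For some $q'\ge0$, the function $G=G_n$ satisfies
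$$|G(x,\phi)-G(x',\phi')|\le K(|x-x'|+|\phi-\phi'|)(1+|\phi|+|\phi'|)^{q'}.$$
The field $h$ is differentiable at $x_*$, and all eigenvalues of $a\,h'(x_*)$ have real part less than $-1/2$.

**(A6)** There is $c_0>0$ such that, for every $m<M$,
$$\operatorname{dist}(y_m(v),D_m^c)\ge c_0(T_m-v)\quad(0\le v\le T_m),$$
$$\operatorname{dist}(y_m(v),D_m)\ge c_0(v-T_m)\quad(T_m\le v\le T_m+c_0).$$

The eigenvalue condition is the usual one for the rate $n^{-1/2}$. Condition (A6) holds if $y_m$ crosses a $C^1$ piece of the boundary transversally at its first contact. It implies $T_m^-=T_m$.

Call the problem *nonlattice* if the lengths $\sum T_m$ of the cycles avoiding $M$ do not all lie in one set $\theta\mathbb Z$, $\theta>0$. When all $p_{jm}$ are positive, this means that some ratio $T_m/T_l$, $l,m<M$, is irrational.

Suppose that $\kappa<\infty$ and $Q(0)$ is irreducible. Let $u,w>0$ be left and right Perron vectors of $Q(\kappa)$, normalized by $\sum_{m<M}u_mw_mT_m=1$. Put $u_M=\sum_{l<M}u_le^{\kappa T_l}p_{lM}$ and $w_M=0$, and define
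$$\mu(f)=\sum_{m=1}^Mu_m\int_0^{T_m}e^{\kappa v}f(y_m(v))\,dv.$$

**Theorem 4.1.** *Let $\gamma_n=a/n$. Assume (A1), (A2), (A4), (A5), and that $M$ is accessible from every state.*

*(i) The sequence $\sqrt n\,(x_n-x_*)$ is bounded in probability. For all $p>0$ and $0<s<\kappa$,*
$$\mathbb E|x_n-x_*|^p=O(n^{-p/2}+n^{-as}).$$

*(ii) Assume also that (A6) holds, $\kappa<\infty$, $Q(0)$ is irreducible and $j_0\ne M$. Then, for large $n$ and every $p>0$,*
$$\mathbb P\{x_n\notin D_M\}\asymp\mathbb P\{\tau>n\}\asymp n^{-a\kappa},$$
$$c\,n^{-a\kappa}\le\mathbb E|x_n-x_*|^p\le C(n^{-p/2}+n^{-a\kappa}).$$
*In particular, the $p$th moment is of exact order $n^{-a\kappa}$ whenever $p\ge2a\kappa$.*

*(iii) If, in addition to the assumptions of (ii), the problem is nonlattice, there is $c_*\in(0,\infty)$ such that*
$$\lim_{n\to\infty}n^{a\kappa}\,\mathbb Ef(x_n)=c_*\,\mu(f)\tag{15}$$
*for every continuous $f$ on $D$ satisfying $|f(x)|\le C|x-x_*|^p$ for some $p>2a\kappa$.*

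Thus, in the setting of (iii), the large errors concentrate on the $M$ ODE paths issuing from the reset points, with density proportional to $e^{\kappa v}$ along each path.

**Proof.** Step 1 removes the loss in the exponent of Theorem 3.1, and Step 2 bounds the moments. Step 3 proves a renewal limit for a noise-free process, and Step 4 transfers it to the estimator. Lemma A.1 now gives

$$\mathbb E[\Delta_i^p\mid J]\le C_pe^{-pi/(2a)}\qquad(p>0).\tag{16}$$

*Step 1: The tails in (ii).* Put $\delta_i=e^{-i/(4a)}$. By (16) and Markov's inequality, for every $k$,
$$\mathbb P\{\Delta_i>\delta_i\mid J\}\le C_ke^{-ki}.$$
Enlarge $i_0$ so that $\delta_{i_0}$ is small enough for Step 2 of Section 3 with $\zeta=1/2$. Redefine $I$ as the least $i\ge i_0$ such that $\Delta_{i'}\le\delta_{i'}$ for all $i'\ge i$.

Work on $\{I\le i\}$. By (6) and (A6), and for $i_0$ large, a visit to $D_m$, $m<M$, that starts in block $i'\ge i$ has ODE duration within $C\delta_{i'}$ of $T_m$. By (c), only boundedly many visits start in each block. Therefore

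$$\text{the duration errors of all wrong visits starting after }n_i\text{ sum to at most }C_1\delta_i.\tag{17}$$

Consequently (11)–(13) hold with the factors $1\pm\zeta$ replaced by 1, with larger additive constants, and with the threshold $\delta_{i-1}$ in (12). By (10),

$$\mathbb P\{I=i,\ \tau>n\}\le C_ke^{-ki}e^{-\kappa(t_n-i)},\qquad\mathbb P\{x_n\notin D_M\}\ge ce^{-\kappa t_n}.\tag{18}$$

Summing the first bound with $k=\kappa+1$ proves the tail estimates in (ii).

*Step 2: Moments.* By (A5) and Lyapunov's theorem, there are $\lambda>1/(2a)$, an inner product norm $|\cdot|_*$ and a small $\varepsilon$ such that
$$|y(v;z)-x_*|_*\le e^{-\lambda v}|z-x_*|_*\qquad(z\in\mathcal B(\varepsilon),\ v\ge0).$$
After time $\max(\tau,n_{i_0})$ there are no jumps and the iterates lie in $\mathcal B(\varepsilon)$. By (6), on any subinterval $[n,n']$ of $[n_i,n_{i+1}]$ after that time,
$$|x_{n'}-x_*|_*\le e^{-\lambda(t_{n'}-t_n)}|x_n-x_*|_*+C\Delta_i.$$
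Iterate this inequality, and use boundedness of $D$ at earlier times. For all $n$, we get

$$|x_n-x_*|\le Ce^{-\lambda(t_n-t_\tau)^+}+C\sum_{i_0\le i\le t_n}e^{-\lambda(t_n-i)}\Delta_i.\tag{19}$$

By (16), the sum is $O(n^{-1/2})$ in every $L^p$. The first term is $o(n^{-1/2})$ a.s., because $\tau<\infty$ and $a\lambda>1/2$. This proves boundedness in probability.

Suppose $\mathbb P\{\tau>n\}\le Ce^{-st_n}$. This holds for $s<\kappa$ by (14), and for $s=\kappa$ in case (ii). Then
$$\mathbb Ee^{-p\lambda(t_n-t_\tau)^+}\le C\sum_{0\le i\le t_n}e^{-p\lambda(t_n-i)-si}.$$
If $p\lambda>s$, the sum is $O(n^{-as})$. Otherwise it is $O(t_ne^{-p\lambda t_n})=o(n^{-p/2})$. This proves the upper moment bounds. The lower bound follows from (18) and $\operatorname{dist}(x_*,D\setminus D_M)>0$.

*Step 3: A renewal limit.* Define the noise-free path by
$$Y(t)=y_{J_k}(t-S_k)\qquad(S_k\le t<S_{k+1},\ k\le\nu).$$
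For $j<M$, let $U_{jm}(dv)=\sum_k\mathbb P_j\{k\le\nu,\ J_k=m,\ S_k\in dv\}$. By (9), for $m<M$,
$$e^{\kappa v}U_{jm}(dv)=(w_j/w_m)\,\hat U_{jm}(dv),$$
where $\hat U_{jm}$ is the renewal measure of the entrance times to $m$ under the tilted chain.

The tilted chain has stationary law proportional to $u_mw_m$. Hence the mean time between entrances to $m$ is $1/(u_mw_m)$. The law of this time is nonlattice. Indeed, otherwise all closed walks through $m$ would have lengths in one lattice. Inserting any cycle into such a walk would put its length in that lattice too.

We use Blackwell's theorem [18]. For a possibly delayed renewal process with nonlattice interarrival law and finite mean, the translates of the renewal measure converge vaguely to Lebesgue measure divided by the mean. Thus the translates of $e^{\kappa v}U_{jm}(dv)$ converge to $w_ju_m\,dv$. This extends to $m=M$, since $U_{jM}=\sum_{l<M}p_{lM}U_{jl}(\cdot-T_l)$.

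Let $f$ be continuous and vanish on $\mathcal B(\varepsilon)$. Each function $e^{\kappa v}f(y_m(v))\mathbf 1_{\{0\le v<T_m\}}$ is piecewise continuous with compact support. It follows that, for $0<\beta\le1$,

$$\lim_{t\to\infty}e^{\kappa t}\mathbb E_jf(Y(t))=w_j\mu(f),\qquad\limsup_{t\to\infty}e^{\kappa t}\mathbb P_j\Big\{\min_{k\le\nu}|S_k-t|\le\beta\Big\}\le C\beta.\tag{20}$$

Both statements are trivial for $j=M$.

*Step 4: Transfer to the estimator.* Keep $f$ as in Step 3 and fix a large $i$. Let $\sigma$ be the first jump time after $n_i$, and let $\Omega_i=\{\sigma<\infty,\ t_\sigma\le i+L\}$. Let $Y'$ and $S'$ be built from the chain $(J_{N(n_i)+1+k})_{k\ge0}$. For $t_n>i+L$, put
$$V_n=\mathbf 1_{\Omega_i}f(Y'(t_n-t_\sigma)).$$
The Markov property and (20) give
$$e^{\kappa t_n}\mathbb EV_n\to c_i\mu(f),\qquad c_i=\mathbb E\big[\mathbf 1_{\Omega_i}e^{\kappa t_\sigma}w_{J_{N(n_i)+1}}\big].$$
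Since $\Omega_i\subset\{\tau>n_i\}$, part (ii) implies

$$\sup_i\mathbb E[\mathbf 1_{\Omega_i}e^{\kappa t_\sigma}]<\infty.\tag{21}$$

We compare $f(x_n)$ with $V_n$ on three events.

First consider $\{I>i\}$. Since $f(x_n)\ne0$ implies $\tau>n$, (18) gives
$$\mathbb E[|f(x_n)|;I>i]\le Ce^{-i}e^{-\kappa t_n}.$$
If $V_n\ne0$, then $S^{(l)}\ge t_n-i-C$ for some $l\le n_i+1$. We have $n_i\asymp e^{i/a}$, and $\mathbb P\{I>i\mid J\}\le C_ke^{-ki}$ for every $k$. Conditioning on $J$ and taking a union bound over $l$ gives
$$\mathbb E[|V_n|;I>i]\le C_ke^{-ki}(n_i+1)e^{-\kappa(t_n-i)}\le Ce^{-i}e^{-\kappa t_n}$$
when $k$ is large enough.

Second, on $\{I\le i\}\setminus\Omega_i$, property (a) gives $f(x_n)=V_n=0$.

Third, consider $\{I\le i\}\cap\Omega_i$. By (17), the actual jump times, measured in ODE time from $t_\sigma$, differ from those of $Y'$ by at most $C_1\delta_i$. If $t_n-t_\sigma>S'+C$, with $C$ large, both $f(x_n)$ and $V_n$ vanish. Otherwise, either $t_n-t_\sigma$ is within $C_1\delta_i$ of a jump time of $Y'$, or both paths are on the same visit. In the latter case, (6) gives $|x_n-Y'(t_n-t_\sigma)|\le C\delta_i$.

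Let $m_f$ be the modulus of continuity of $f$. Use the Markov property at the jump $\sigma$, together with (10), (20) and (21). The three cases give

$$\limsup_{n\to\infty}\big|e^{\kappa t_n}\mathbb Ef(x_n)-c_i\mu(f)\big|\le C\big(e^{-i}+\delta_i+m_f(C\delta_i)\big).\tag{22}$$

The function $\mathbf 1_{D\setminus D_M}$ is continuous on $D$ and has positive $\mu$-integral. Applying (22) to it shows that $e^{\kappa t_n}\mathbb P\{x_n\notin D_M\}$ converges. It also shows that $c_i$ converges to a limit that does not depend on $\varepsilon$. This limit is positive by (ii). Hence (15) holds for continuous $f$ vanishing near $x_*$.

For general $f$, choose $p'\in(2a\kappa,p)$. By (ii),
$$n^{a\kappa}\mathbb E\big[|f(x_n)|;\,|x_n-x_*|\le\varepsilon\big]\le C\varepsilon^{p-p'}n^{a\kappa}\mathbb E|x_n-x_*|^{p'}\le C\varepsilon^{p-p'}.$$
Also $\mu(|f|)<\infty$, because $|y_M(v)-x_*|\le Ce^{-\lambda v}$ and $p\lambda>\kappa$. A continuous cutoff near $x_*$ completes the proof. ∎

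## 5. Application: choosing the jump matrix

The user chooses $P$ without knowing which domain contains $x_*$. The preceding results determine the right choice.

**Corollary 5.1.** *Under the assumptions of Theorem 4.1(i), the bound $\mathbb E|x_n-x_*|^p=O(n^{-p/2})$ holds for all $p>0$ and all $j_0$ if and only if the graph of $P$ has no cycle avoiding $M$. In that case*
$$\mathbb P\{\tau>n\}\le C\exp(-cn^\vartheta).$$
*A stochastic matrix has this graph property for every possible label of the correct domain if and only if it is a cyclic permutation of all $M$ labels.*

**Proof.** If there is no such cycle, then $\kappa=\infty$. The bounds follow from Theorem 4.1(i) and from Theorem 3.1(ii) with $g_i\asymp e^{-i/a}$. If there is such a cycle, Theorem 3.1(iii) gives $\max_{j_0}\mathbb E|x_n-x_*|^p\ge n^{-a\kappa^--o(1)}$. The asserted rate then fails for $p>2a\kappa^-$.

The property holds for every label exactly when every cycle visits all labels. The graph has at least one cycle. Any edge beyond a cycle through all labels would create a shorter cycle. Hence $P$ is a cyclic permutation. The converse is immediate. ∎

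**Example 5.2.** Let $\Phi_{n+1}=\eta_n$ be independent standard Gaussian variables, and let $H(x,\phi)=\phi^2-1-x$. Then $h(x)=-x$, $x_*=0$ and $\vartheta=1$. For an integer $k\ge1$, take
$$D_1=[2,2^{k+2}],\quad\xi_1=2^{k+1},\qquad D_2=[-1,1],\quad\xi_2=\tfrac12,\qquad j_0=1.$$
With $\gamma_n=1/n$, conditions (A1)–(A6) hold, and $T_1=k\log2$.

For uniform jumps, all assumptions of [6] hold as well, and $\kappa=1/k$. Theorem 4.1 gives
$$\mathbb E x_n^2\asymp n^{-1/k},\qquad\mathbb P\{\tau>n\}\asymp n^{-1/k}.$$
If instead the two domains are visited alternately, Corollary 5.1 gives
$$\mathbb E x_n^2=O(n^{-1}),\qquad\mathbb P\{\tau>n\}\le Ce^{-cn}.$$

No choice of gains satisfying (A3) gives uniform jumps this exponential bound. One large observation triggers a jump, so for large $n$,

$$\mathbb P\{\tau>n\}\ge\mathbb P\{\gamma_{n+1}\eta_n^2>C\}\ge c\,e^{-C'/\gamma_{n+1}}.\tag{23}$$

Suppose that $\mathbb P\{\tau>n\}=O(e^{-n^b})$ for some $b\in(1/2,1)$. Then (23) forces $\gamma_n=O(n^{-b})$, so $t_n=O(n^{1-b})$. This contradicts the lower bound in Theorem 3.1(iii). On the other hand, (3) gives the bound $Ce^{-c\sqrt n}$ for $\gamma_n=n^{-1/2}$. Thus the best power of $n$ in the exponent is $1/2$ for uniform jumps, whereas alternation attains 1.

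For $\gamma_n=n^{-b}$ with $0<b<1/2$, (23) gives $\mathbb P\{\tau>n\}\ge e^{-o(t_n)}$. So the condition $\gamma_n^\vartheta t_n\to0$ cannot be dropped from (4).

## 6. Conclusion

Under the conditions above, the error exponent of the estimator with Markovian jumps is determined by the jump matrix and the ODE exit times through (2). Random jumps preserve consistency but can destroy the usual moment rates, and cyclic jumps restore them. We have not determined the exact exponent for grazing paths or for gains with $\gamma_n^\vartheta t_n\asymp1$. In the lattice case, which includes $M=2$, we obtain the exact order but no limit of the form (15).

## Appendix. The noise estimate

**Lemma A.1.** *Under (A1)–(A3), estimate (5) holds. If $\gamma_n=a/n$ and (A5) holds, then (16) holds. The constants do not depend on $J$.*

**Proof.** Condition on $J$ throughout, and let $\mathcal F_k=\sigma(J,\eta_0,\dots,\eta_{k-1})$. It suffices to consider large $i$.

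*Step 1: An envelope.* Put $Z_j=K_0(1+|\eta_j|)$ for $j\ge0$ and $Z_j=K_0$ for $j<0$. Define
$$W_k=(1-r)\sum_{j<k}r^{k-1-j}Z_j.$$
For large $K_0$, (A1) gives $W_k\ge\max(1,|\Phi_k|)$ along every path of the estimator. The $W_k$ are bounded in every $L^p$, and
$$rW_k\le W_{k+1}\le\max(W_k,Z_k).$$
From one jump to the next, the lengths of the attempted steps sum to at least $\min_m\operatorname{dist}(\xi_m,D_m^c)>0$. Hence

$$N(n')-N(n)\le1+C\sum_{k=n}^{n'-1}\gamma_{k+1}W_{k+1}^q.\tag{A.1}$$

*Step 2: Large values.* We claim that, for each $\delta>0$ and all large $R$,

$$\mathbb P\Big\{\sum_k\omega_kW_k^q\mathbf 1_{\{W_k>R\}}>\delta\Big\}\le Ce^{-cg^{-\vartheta}}\tag{A.2}$$

for all deterministic weights with $0\le\omega_k\le g\le1$ and $\sum\omega_k\le2$.

Apply Jensen's inequality to the convex function $((2z-R)^+)^q$. It bounds the sum by $2^q\sum_j\omega_j'X_j$, where
$$X_j=Z_j^q\mathbf 1_{\{Z_j>R/2\}},\qquad\omega_j'=(1-r)\sum_{k>j}r^{k-1-j}\omega_k.$$
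The $X_j$ are independent, $\omega_j'\le g$, and $\sum\omega_j'\le2$.

Choose $b_0>0$ with $\sup_j\mathbb Ee^{2b_0Z_j^2}<\infty$, and put $\Lambda=b_0g^{-\vartheta}$. Then
$$\mathbb P\{\omega_j'X_j>1\}\le Ce^{-2b_0(\omega_j')^{-\vartheta}}\le C\omega_j'e^{-\Lambda}.$$
On $\{\omega_j'X_j\le1\}$, we have $\Lambda\omega_j'X_j\le\Lambda(\omega_j'X_j)^\vartheta\le b_0Z_j^2$. Since $e^z\le1+ze^z$,
$$\mathbb E\exp\big(\Lambda\omega_j'X_j\mathbf 1_{\{\omega_j'X_j\le1\}}\big)\le\exp(\Lambda\omega_j'\epsilon_R),\qquad\epsilon_R:=\sup_j\mathbb E[X_je^{b_0Z_j^2}].$$
Here $\epsilon_R\to0$ as $R\to\infty$. By independence, the probability in (A.2) is at most $Ce^{-\Lambda}+e^{-\Lambda(2^{-q}\delta-2\epsilon_R)}$. This proves the claim.

*Step 3: Decomposition.* Let $\Phi_j^{k,\phi}(x)$ be the state with parameter frozen at $x$, started from $\phi$ at time $k$. For $k\le j$, put
$$h_j(x)=\mathbb EG_j(x,\bar\Phi_j(x)),\qquad F_{k,j}(x,\phi)=\mathbb EG_j(x,\Phi_j^{k,\phi}(x))-h_j(x).$$
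By (A1) and variation of constants, $\|\Phi_j^{k,\phi}(x)\|_p\le C_p(1+|\phi|)$, and
$$\|\Phi_j^{k,\phi}(x)-\Phi_j^{k,\phi'}(x')\|_p\le Kr^{j-k}|\phi-\phi'|+C_p(1+|\phi'|)\big(\|A(x)-A(x')\|+\|B(x)-B(x')\|\big).$$
Also, $\bar\Phi_j(x)$ is the frozen state started from $\bar\Phi_k(x)$ at time $k$. These facts, (A2) and uniform integrability imply the following.

- The functions $F_{k,j}$ are bounded by $C(1+|\phi|^q)$ and are equicontinuous on compact sets.
- As $l\to\infty$, $F_{k,k+l}\to0$ uniformly in $k$ and on compact sets.
- The $h_j$ are equicontinuous, so $h_j\to h$ uniformly on $D$.

Under (A5), the same estimates give

$$\begin{aligned}|F_{k,k+l}(x,\phi)|&\le Cr^l(1+|\phi|)^{q'+1},\\|F_{k,j}(x,\phi)-F_{k,j}(x',\phi)|&\le C|x-x'|(1+|\phi|)^{q'+1}.\end{aligned}\tag{A.3}$$

In that case identical distribution gives $h_j-h_{j+1}=F_{1,j+1}(\cdot,\Phi_0)$. Hence $|h_j-h|\le Cr^j$.

Define $d_{k,0}=H(x_k,\Phi_{k+1})-G_k(x_k,\Phi_k)$ and, for $l\ge1$,
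$$d_{k,l}=F_{k+1,k+l}(x_k,\Phi_{k+1})-F_{k,k+l}(x_k,\Phi_k),$$
$$e_{k,l}=F_{k+1,k+l}(x_{k+1},\Phi_{k+1})-F_{k+1,k+l}(x_k,\Phi_{k+1}).$$
Then $\mathbb E[d_{k,l}\mid\mathcal F_k]=0$. Both $|d_{k,l}|$ and $|e_{k,l}|$ are at most $CW_{k+1}^q$. For $j\ge\ell$, telescoping gives

$$H(x_j,\Phi_{j+1})-h(x_j)=\sum_{l=0}^\ell d_{j-l,l}+\sum_{l=1}^\ell e_{j-l,l}+F_{j-\ell,j}(x_{j-\ell},\Phi_{j-\ell})+(h_j-h)(x_j).\tag{A.4}$$

We multiply (A.4) by $\gamma_{j+1}$ and sum over subintervals of block $i$.

*Step 4: Proof of (5).* Fix $\delta'>0$. All estimates in this step hold outside an event of probability at most $C\exp(-cg_i^{-\vartheta})$.

The last term of (A.4) contributes $o(1)$. Choose $R_0$ from (A.2) with level $\delta'$. Then choose $\ell$ so that $|F_{k,k+\ell}|\le\delta'$ for $|\phi|\le R_0$. The $F$-term then contributes at most $C\delta'$, with $C$ independent of $\ell$ and $\delta'$.

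Now put $\delta''=\delta'/(\ell+1)$. Choose $R$ from (A.2) with level $\delta''$, and so large that $\epsilon_R\le\delta''$. Fix $l\le\ell$, and split $d_{k,l}=d_k'+d_k''$, where
$$d_k'=d_{k,l}\mathbf 1_{\{W_{k+1}\le R\}}-\mathbb E[d_{k,l}\mathbf 1_{\{W_{k+1}\le R\}}\mid\mathcal F_k].$$
The $d_k'$ are martingale differences bounded by $CR^q$, and the squared weights sum to at most $2g_i$. By the maximal Azuma–Hoeffding inequality, their weighted partial sums are at most $\delta''$ outside an event of probability $Ce^{-c/g_i}$.

Since $W_{k+1}\le\max(W_k,Z_k)$,
$$|d_k''|\le C\big(W_{k+1}^q\mathbf 1_{\{W_{k+1}>R\}}+W_k^q\mathbf 1_{\{W_k>R\}}+\epsilon_R\big).$$
By (A.2), these terms contribute at most $C\delta''$.

The terms $e_{k,l}$ are of three kinds.

- Those with $W_{k+1}>R$ contribute at most $C\delta''$, by (A.2).
- Suppose $W_{k+1}\le R$ and no jump occurs at $k+1$. Since $n_i-n_{i-1}\to\infty$, we have $\gamma_{k+1}\le g_i$ for large $i$. Thus $|x_{k+1}-x_k|\le Cg_iR^q$, and these terms contribute $o(1)$ by equicontinuity.
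- Each remaining term corresponds to a jump and contributes at most $Cg_iR^q$. By (A.1) and (A.2), there are at most $\ell+C(1+R^q)$ of them, so their total is $o(1)$.

Summing over $l$ gives $\Delta_i\le C\delta'+o(1)$, with $C$ independent of $\delta'$ and with a deterministic $o(1)$. This proves (5).

*Step 5: Proof of (16).* Take $\ell=\lfloor n_i/2\rfloor$ in (A.4), and let $p\ge2$. There are $O(n_i)$ relevant indices $k$, and all their gains are $O(1/n_i)$. The last two terms of (A.4) contribute $O(r^\ell)$ in $L^p$.

By (A.3), $\|d_{k,l}\|_p\le C_pr^l$. The Burkholder and Doob inequalities bound the maximal weighted sum at lag $l$ by $C_pr^ln_i^{-1/2}$ in $L^p$. This is summable over $l$.

Taking the geometric mean of the two bounds in (A.3) gives
$$|e_{k,l}|\le Cr^{l/2}W_{k+1}^{q'+1}|x_{k+1}-x_k|^{1/2}.$$
At steps without a jump, $|x_{k+1}-x_k|\le CW_{k+1}^q/n_i$. These steps contribute $O(n_i^{-1/2})$ in $L^p$.

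The steps with a jump contribute at most
$$Cn_i^{-1}\big(N(n_{i+1})-N(n_i-\ell)\big)\max_kW_{k+1}^{q'+1}.$$
By (A.1), the number of jumps here is bounded in every $L^p$. The maximum is over $O(n_i)$ variables bounded in every $L^p$, so it is $O(n_i^{1/2})$ in every $L^p$. Hölder's inequality again gives a contribution $O(n_i^{-1/2})$.

Since $g_i=O(1/n_i)$ and $n_i\asymp e^{i/a}$, (16) follows for $p\ge2$. Jensen's inequality extends it to all $p>0$. ∎
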